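\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage{fullpage}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Real}{Re}
\newcommand{\bino}{\operatorname{Binom}}
\newcommand{\Ch}{\operatorname{Ch}_t}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Matrix Balls and Bins - Concentration Bounds\\ for Independent and Determinantal Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Concentration bounds are given for random sums of matrices $0\preceq X\preceq I$.
  The summands may be independent with arbitrary distributions, or be selected by a determinantal process with Hermitian kernel, such as a random spanning tree.
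  For $t\geq2$, the expected number of eigenvalues of size at least $t+1$ is at most an absolute constant times a sum of scalar Chernoff bounds at level $t$, one for each eigenvalue of the mean.
  Hence the top eigenvalue is bounded by Schatten norms of the mean, as the maximum load of balls in bins is by $k$-norms, with no dimensional factor.
  For independent summands with a common mean and integer thresholds, we obtain exact binomial tails with no shift, for both large and small eigenvalues.
  In that case diagonal matrices are the worst case up to a constant factor.
\end{abstract}

\section{Introduction}
Suppose $m$ balls land independently in $n$ bins with distribution $p$, and let $B_m$ be the maximum load.
Schulte-Geers and Waggoner \cite{SW} proved that
\begin{equation}
  \Pr[\bino(m,\|p\|_k)\geq k]~\leq~\Pr[B_m\geq k]~\leq~\binom mk\|p\|_k^k . \label{eqn:SW}
\end{equation}
If a ball in bin $j$ is recorded as the matrix $e_je_j^*$, the loads are the eigenvalues of the sum of the balls, and $mp$ is the spectrum of its mean.
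We ask whether the upper bound survives when the balls do not commute.

A \emph{matrix ball} is an $n\times n$ Hermitian matrix $X$ with $0\preceq X\preceq I$.
We consider two ways of throwing them:
\begin{itemize}
  \item an \emph{independent sum} $S=X_1+\dots+X_m$ of independent random matrix balls; and
  \item a \emph{determinantal sum} $S=\sum_{a\in\xi}A_a$. Here the $A_a$ are fixed matrix balls indexed by a finite set, and the random subset $\xi$ satisfies $\Pr[J\subseteq\xi]=\det K_{J,J}$ for all $J$, for some Hermitian $0\preceq K\preceq I$.
\end{itemize}
Write $M=\E S$, with eigenvalues $\mu_1\geq\dots\geq\mu_n$.
Let $N_k(S)$ be the number of eigenvalues of $S$ that are at least $k$.

For ordinary bins, $\E N_k(S)$ is a sum of one tail probability per bin.
For matrices there is no such decomposition, because the eigenvectors of $S$ are random and mix the eigenspaces of $M$.
The matrix Chernoff inequality instead charges every dimension with the tail of the heaviest one.
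We show that each eigenvalue of $M$ need only be charged with its own tail.

\subsection{Results}
Define the scalar Chernoff bound by $\Ch(\mu)=(\mu/t)^te^{t-\mu}$ for $\mu\leq t$, and $\Ch(\mu)=1$ for $\mu>t$.
Throughout, $C$ denotes an absolute constant that may change from line to line, and $a\lesssim b$ means $a\leq Cb$.

\begin{thm} \label{thm:general}
  Let $S$ be an independent or determinantal sum of matrix balls. For every real $t\geq2$,
  \[ \E N_{t+1}(S)~\leq~C\sum_{j=1}^n\Ch(\mu_j). \]
  Also, for every $t>0$, we have $\E N_t(S)\leq n\Ch(\mu_1)$.
\end{thm}

For independent balls with a common mean, the exact order can be determined.

\begin{thm} \label{thm:sharp}
  Let $S=X_1+\dots+X_m$, where the $X_i$ are independent matrix balls with the same mean $\Sigma$.
  Let $p_1,\dots,p_n$ be the eigenvalues of $\Sigma$. For every integer $k$,
  \begin{align*}
    \E\#\{j:\lambda_j(S)\geq k\}&\leq C\sum_{j=1}^n\Pr[\bino(m,p_j)\geq k] &&\text{and}\\
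    \E\#\{j:\lambda_j(S)\leq k\}&\leq C\sum_{j=1}^n\Pr[\bino(m,p_j)\leq k].
  \end{align*}
\end{thm}

Section \ref{sec:count} develops a tool for counting eigenvalues, and Sections \ref{sec:general} and \ref{sec:sharp} prove the two theorems.
The next three corollaries are proved in Section \ref{sec:cor-proofs}.
The first extends the role played in \cite{SW} by $m\|p\|_k/k$.
Define
\[ \rho_t\coloneqq\frac{\|M\|_t}{t},\qquad\text{where }\|M\|_t=\Big(\sum_j\mu_j^t\Big)^{1/t}. \]

\begin{cor} \label{cor:rho}
  Let $S$ be an independent or determinantal sum of matrix balls.
  For $t\geq2$,
  \[ \Pr[\lmax(S)\geq t+1]\leq C(e\rho_t)^t . \]
  If $t^*$ is the least $t\geq2$ with $\rho_t\leq1$, then $\E\lmax(S)\leq Ct^*$.
\end{cor}

\begin{cor} \label{cor:tree}
  Consider a connected graph on $n\geq2$ vertices with positive edge weights and Laplacian $L=\sum_eL_e$.
  Draw a spanning tree $T$ with probability proportional to the product of its weights, and let $L_T=\sum_{e\in T}L_e/\Pr[e\in T]$.
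  For $t\geq1$,
  \[ \Pr[L_T\preceq tL]\geq1-(n-1)e^{t-1}t^{-t}. \]
  In particular, $L_T\preceq(1+o(1))\frac{\ln n}{\ln\ln n}L$ with probability $1-o(1)$.
\end{cor}

\begin{cor} \label{cor:bins}
  In the setting of Theorem \ref{thm:sharp}, suppose $\tr\Sigma=1$, and throw $m\geq 1$ ordinary balls with distribution $p=(p_1,\dots,p_n)$.
  For every integer $k\geq1$,
  \[ \Pr[\lmax(S)\geq k]~\leq~C\Pr[B_m\geq k]~\leq~C\binom mk\|p\|_k^k . \]
  For every integer $k\geq0$, we have $\Pr[\lambda_{\min}(S)\leq k]\leq C\Pr[\text{some bin has at most $k$ balls}]$.
  Finally, $\E\lmax(S)\leq\E B_m+C\sqrt{\E B_m}$.
\end{cor}

\paragraph{Remarks.}
Theorem \ref{thm:sharp} is best possible up to $C$ for every $m$, $\Sigma$ and $k$, because diagonal matrices with Bernoulli entries give equality with $C=1$.

Theorem \ref{thm:general} covers many more models but is less precise.
It concerns only the upper tail, and its first bound shifts the threshold by one ball.
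Apart from the shift, at integer $t$ it exceeds the diagonal Poisson value $\sum_j\Pr[\operatorname{Poisson}(\mu_j)\geq t]$ by a factor $O(\sqrt t)$.
We do not know whether Theorem \ref{thm:sharp} holds without a common mean.
We have not tried to compute good constants.

\paragraph{Applications with a decaying spectrum.}
Take $\mu_j=j^{-1/2}$ for $j\leq n$.
The effective dimension $\tr M/\mu_1$ is of order $\sqrt n$, so bounds based on it give only $\E\lmax(S)=O(\ln n/\ln\ln n)$.
But $\rho_3<1$, so Corollary \ref{cor:rho} gives $\E\lmax(S)=O(1)$.
For another example, take $X_i=x_ix_i^*$ with i.i.d.\ unit vectors $x_i$.
Whatever the spectrum of $\E x_ix_i^*$, Corollary \ref{cor:bins} transfers upper tail bounds for the maximum load to the sample second-moment matrix.

\subsection{Related work} \label{sec:related-work}
The matrix Chernoff inequality originates with Ahlswede and Winter \cite{AW}.
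For independent sums, the bound $n\Ch(\mu_1)$ is due to Tropp \cite{Tropp12}.
The factor $n$ can be replaced by a multiple of an effective dimension \cite{HKZ,Minsker,Tropp15}, and \cite{MR} gives recent improved constants.
In our setting this yields $C(\tr M/\mu_1)\Ch(\mu_1)$ for $t\geq\mu_1+1$.
As $\Ch(\mu)/\mu$ increases on $(0,t-1]$, the sum in Theorem \ref{thm:general} never exceeds $(\tr M/\mu_1)\Ch(\mu_1)$, and the example above shows that it can be much smaller.
Gittens and Tropp \cite{GT} bound interior eigenvalues by passing to subspaces.
Gaussian comparison theorems \cite{BvH,Tropp26} use the full covariance of the entries rather than the mean alone, and are not comparable with our results.

For strongly Rayleigh measures, which include the determinantal ones, Kyng and Song \cite{KS} proved a matrix Chernoff bound with a logarithmic loss in the exponent.
Kaufman, Kyng and Sold\`a \cite{KKS} reduced the loss to a constant factor.
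Theorem \ref{thm:general} removes it for the upper tail in the determinantal case.
For one random spanning tree, \cite{KS} shows that $L_T\preceq O(\ln n)L$ and that a factor of order $\ln n/\ln\ln n$ can be necessary.
Corollary \ref{cor:tree} attains that order.

For $n=1$, Theorem \ref{thm:sharp} is a theorem of Bentkus \cite{Bentkus}. It restores the factor missing from Hoeffding's bound; see also \cite{Talagrand}.

Our proofs borrow several ideas.
Ordered matrix products with a complex parameter appear in \cite{SBT} and are used for concentration in \cite{GLSS}.
Lemma \ref{lemma:count} is a one-sided relative of Bernstein's inequality for trigonometric polynomials.
Counting eigenvalues by a Frobenius norm after a congruence is familiar from the Cwikel--Lieb--Rozenblum bound \cite{Cwikel}.
Proposition \ref{prop:mgf} combines the exterior algebra description of determinantal measures \cite{Lyons} with exponential weights in the manner of Davies \cite{Davies}.

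\section{Counting eigenvalues} \label{sec:count}
We bound $N_k(S)$ by the squared Frobenius norm $\|R\|_F^2$ of a contour integral $R$.
The construction has three parameters $t$, $v$, $\eta$, with $\frac12\leq v\leq t$ and $\frac1{40}\leq\eta\leq\frac12$.
Here $v$ will be the variance of a bin with mean load $t$.
Set
\[ s_0=t-v/2,\qquad s_*=t-\sqrt v/4, \]
so that $t/2\leq s_0<s_*$. Call a level $s$ \emph{far} if $0<s\leq s_0$, and \emph{near} if $s_0<s\leq s_*$.
For $0\leq\mu\leq s_*$ and $w\in\mathbb C$, define
\begin{gather*}
  d(\mu)=\min\{t-\mu,v/2\},\qquad\Delta(\mu)=\frac v{4d(\mu)},\qquad\ell(\mu)=\eta(\mu-s_0)_+,\\
  h(w,\mu)=\Delta(\mu)^{-1/2}\int_0^1e^{w(\ell(\mu)+u\Delta(\mu))}\,du .
\end{gather*}
The margin $\Delta(\mu)$ is roughly the amount by which an overloaded bin of mean $\mu$ overshoots.
The term $\ell$ will damp the lighter directions.

\begin{lemma} \label{lemma:count}
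  Let $S$ and $M$ be Hermitian with $0\preceq M\preceq s_*I$, and let $k\in\mathbb R$.
  Let $U(w)$ be an entire matrix function, bounded on vertical strips, such that
  \[ \|U(\ii\omega)\|\leq1\ \text{ for }\omega\in\mathbb R,\qquad U(0)=I,\qquad U'(0)=S-2\ell(M). \]
  With $w=\sigma+\ii\omega$ and $\sigma>0$, put
  \begin{equation}
    R=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-kw}}{w^2}\,h(w,M)U(w)h(w,M)\,d\omega . \label{eqn:R}
  \end{equation}
  Then $R$ does not depend on $\sigma$, and
  \[ N_k(S)~\leq~\Psi(S)\coloneqq\tr\big(I+\Delta(M)^{-1/2}(S-kI)\Delta(M)^{-1/2}\big)_+^2~\leq~4\|R\|_F^2 . \]
\end{lemma}
\begin{proof}
  Independence of $\sigma$ follows from Cauchy's theorem.
  Write $\Delta=\Delta(M)$ and
  \[ F(w)=e^{-kw}\Delta^{1/2}h(w,M)U(w)h(w,M)\Delta^{1/2}. \]
  Then $\|F(\ii\omega)\|\leq1$, $F(0)=I$ and $F'(0)=H\coloneqq S-kI+\Delta$.
  As $\int w^{-2}d\omega=0$, the matrix $T=\Delta^{1/2}R\Delta^{1/2}$ equals $\frac1{2\pi}\int(F(w)-I)w^{-2}d\omega$.
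  The integrand has a simple pole at $0$ with residue $H$.
  Moving the contour to the imaginary axis gives
  \[ T=\frac H2+\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{I-F(\ii\omega)}{\omega^2}\,d\omega . \]
  Since $F+F^*\preceq2I$ on that axis, $H\preceq T+T^*$.
  Thus $\Delta^{-1/2}H\Delta^{-1/2}\preceq R+R^*$, and monotonicity of eigenvalues gives $\Psi(S)\leq4\|R\|_F^2$.
  By Sylvester's law of inertia, $\Delta^{-1/2}H\Delta^{-1/2}$ has exactly $N_k(S)$ eigenvalues in $[1,\infty)$.
\end{proof}

For $\mu\leq s_0$ we have $\Delta(\mu)=\frac12$ and $\ell(\mu)=0$. So $h(w,\mu)=h(w,0)$, and for real $x$,
\begin{equation}
  \frac1{2\pi}\int_{\mathbb R}\frac{e^{(x-k)w}}{w^2}h(w,0)^2\,d\omega=f(x)\coloneqq2\int_0^1\!\!\int_0^1\Big(x-k+\frac{u+u'}2\Big)_+du\,du' . \label{eqn:f}
\end{equation}
The function $f$ is $C^1$ with $0\leq f'\leq2$. It vanishes for $x\leq k-1$ and equals $2(x-k)+1$ for $x\geq k$.
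At near levels we use the following estimates.

\begin{lemma} \label{lemma:ends}
  Let $s$ be near, let $\frac{d(s)}{4v}\leq\sigma\leq\frac{d(s)}v$, and let $\Real w=\sigma$.
  For $\mu\leq s$ put $\delta=\sigma(\ell(s)-\ell(\mu))$. Then $\sigma\Delta(\mu)\leq\frac14$, and
  \[ \frac1{\Delta(\mu)}\lesssim\sigma(1+\delta),\qquad
     |h(w,\mu)|\lesssim\frac{\sigma^{3/2}}{|w|}e^{\sigma\ell(s)-\delta/2},\qquad
     |\partial_sh(w,s)|\lesssim\sigma^{3/2}e^{\sigma\ell(s)} . \]
\end{lemma}
\begin{proof}
  We have $\Delta(\mu)\leq\Delta(s)$, $\sigma\Delta(s)\in[\frac1{16},\frac14]$, and $\sigma d(s)\geq d(s)^2/(4v)\geq\frac1{64}$.
  Hence
  \[ \frac{\Delta(s)}{\Delta(\mu)}=\frac{d(\mu)}{d(s)}=1+\frac\delta{\eta\sigma d(s)}\lesssim1+\delta, \]
  which is the first bound.
  The second follows from $h=\Delta^{-3/2}e^{w\ell}(e^{w\Delta}-1)/w$ and $(1+\delta)^{3/2}e^{-\delta}\lesssim e^{-\delta/2}$.
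  For the third, use $\Delta'(s)=v/(4d(s)^2)\leq4$ in
  \[ \partial_sh=\Big(\eta w-\frac{3\Delta'}{2\Delta}\Big)h+\Delta'\Delta^{-3/2}e^{w(\ell+\Delta)} . \qedhere \]
\end{proof}

\paragraph{Common setup.}
In both proofs, the tail assigned to an eigenvalue $\mu_j>s_*$ will be at least an absolute constant.
Compress all balls to the span of the eigenvectors of $M$ with $0<\mu_j\leq s_*$.
This preserves the hypotheses.
As $S$ vanishes almost surely on $\ker M$, Cauchy interlacing shows that for $k>0$ it lowers $N_k(S)$ by at most $\#\{j:\mu_j>s_*\}$.
So we may assume $0\prec M\preceq s_*I$.

We then raise a level $s$ from $0$ to $s_*$, holding back the directions heavier than $s$.
Write $M_s=\min(M,s)$. Let $P$ be the spectral projection of $M$ onto $(s,\infty)$, and let $n(s)$ be its rank.
Derivatives in $s$ are taken away from the finitely many points $s_0,\mu_1,\dots,\mu_n$; the functions being differentiated are continuous across these points.
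Sums over eigenvalues arise from the identity
\begin{equation}
  \int_0^{s_*}n(s)\,q'(s)\,ds=\sum_jq(\mu_j)\qquad\text{when }q(0)=0. \label{eqn:layer}
\end{equation}

\section{Chernoff bound} \label{sec:general}
In this section $S$ is an independent or determinantal sum.
The only probabilistic input to Theorem \ref{thm:general} is a moment generating function bound that holds in the semidefinite order, without taking a trace.

\begin{prop} \label{prop:mgf}
  Let $G$ be a fixed Hermitian matrix, let $\sigma>0$, and put $c(\tau)=\frac12(e^\tau+e^{2\sigma-\tau})$. Then
  \[ \E e^{2\sigma(S-G)}~\preceq~\exp\Big(2\int_0^\sigma\lmax\big(c(\tau)M-G\big)\,d\tau\Big)I . \]
\end{prop}
\begin{proof}
  We first reduce to a determinantal sum whose kernel $K$ is a projection.
  An independent sum of finitely supported balls is of this form.
  Its index set consists of the pairs $(i,X)$, and $K$ has one rank-one block for each $i$, with entries $\sqrt{\Pr[X_i=X]\Pr[X_i=X']}$.
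  Arbitrary independent sums follow by approximation.
  A general kernel $K$ is a corner of the projection
  \[ \begin{pmatrix}K&\sqrt{K-K^2}\\ \sqrt{K-K^2}&I-K\end{pmatrix}, \]
  and we give the new indices the ball $0$.

  Let $\Omega$ be the wedge product of an orthonormal basis of the range of $K$.
  In the standard basis $(e_J)$ of the exterior algebra, $\Pr[\xi=J]=|\langle e_J,\Omega\rangle|^2$; see \cite{Lyons}.
  Let $\iota(u)$ be the adjoint of the map $\psi\mapsto u\wedge\psi$. Its norm is $\|u\|$.
  The operator
  \[ \mathbf S=\sum_aA_a\otimes\iota(e_a)^*\iota(e_a) \]
  acts on $\mathbb C^n\otimes e_J$ as $\sum_{a\in J}A_a$.
  Fix a unit vector $x\in\mathbb C^n$ and put $\psi_\tau=e^{\tau(\mathbf S-G)}(x\otimes\Omega)$, where identity tensor factors are omitted.
  Then $x^*\E e^{2\sigma(S-G)}x=\|\psi_\sigma\|^2$.

  Split $\iota(e_a)=b_a+d_a$, with $b_a=\iota((I-K)e_a)$ and $d_a=\iota(Ke_a)$.
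  The operator $\N=\sum_ab_a^*b_a$ counts the wedge factors that lie in $\ker K$.
  So $\N\Omega=0$, each $b_a$ lowers $\N$ by one, and each $d_a$ commutes with $\N$.
  Since $A_a\preceq I$ and $\|d_a\|^2=K_{aa}=\Pr[a\in\xi]$,
  \[ \sum_aA_a\otimes b_a^*b_a\preceq\N,\qquad\sum_aA_a\otimes d_a^*d_a\preceq M . \]
  Therefore, for $y,\kappa>0$, the Hermitian part of $y^\N\mathbf Sy^{-\N}$ is
  \begin{equation}
    \sum_aA_a\otimes\Big(b_a^*b_a+d_a^*d_a+\frac{y+y^{-1}}2(b_a^*d_a+d_a^*b_a)\Big)
    ~\preceq~(1+\kappa)\N+\Big(1+\frac{(y+y^{-1})^2}{4\kappa}\Big)M . \label{eqn:herm}
  \end{equation}
  For $0<\tau\leq\sigma$ choose
  \[ \alpha=e^\tau-1,\qquad\beta=e^{2\sigma-\tau}-1,\qquad y=\sqrt{\beta/\alpha},\qquad\kappa=\frac{\alpha+\beta}{2\alpha\beta}. \]
  Then $y'/y=-(1+\kappa)$, and the coefficient of $M$ in (\ref{eqn:herm}) is $1+\frac{\alpha+\beta}2=c(\tau)$.
  Put $\phi_\tau=y^\N\psi_\tau$. When we differentiate its norm, the multiples of $\N$ cancel:
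  \[ \frac d{d\tau}\|\phi_\tau\|^2\leq2\langle\phi_\tau,(c(\tau)M-G)\phi_\tau\rangle\leq2\lmax(c(\tau)M-G)\|\phi_\tau\|^2 . \]
  At $\tau=\sigma$ we have $y=1$, so $\phi_\sigma=\psi_\sigma$.
  As $\tau\to0$, the component of $\psi_\tau$ with $\N=l$ is $O(\tau^l)$, because $\mathbf S-G$ changes $\N$ by at most one.
  Since $y=O(\tau^{-1/2})$, we get $\phi_\tau\to x\otimes\Omega$.
  Integrating over $\tau$ proves the claim.
\end{proof}

Note that $1\leq c(\tau)\leq e^{2\sigma}$ and $2\int_0^\sigma c(\tau)d\tau=e^{2\sigma}-1$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
  For the second statement we may assume $t>\mu_1>0$.
  Apply Proposition \ref{prop:mgf} with $G=0$ and $e^{2\sigma}=t/\mu_1$, and use $N_t(S)\leq\tr e^{2\sigma(S-tI)}$.

  For the first, use Section \ref{sec:count} with $v=t$, $\eta=\frac12$ and $k=t+1$. Then $s_0=t/2$.
  The common setup applies because $-\ln\Ch(s_*)=\int_{s_*}^t\frac{t-s}sds\leq\frac1{16}$.
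  Define
  \[ G_s(\mu)=2\ell(\min\{\mu,s\})+\frac ts(\mu-s)_+,\qquad H_s=S-G_s(M). \]
  Let $R_s$ be the integral (\ref{eqn:R}) with $M_s$ in place of $M$ and $U(w)=e^{wH_s}$.
  Since $H_{s_*}=S-2\ell(M)$, Lemma \ref{lemma:count} gives $N_{t+1}(S)\leq4\|R_{s_*}\|_F^2$.

  At level $s$, define $\sigma=\sigma(s)$ by $e^{2\sigma}=t/s$.
  For all $\mu$ and all $c\in[1,e^{2\sigma}]$ we have $c\mu-G_s(\mu)\leq cs-2\ell(s)$.
  So Proposition \ref{prop:mgf} gives
  \begin{equation}
    \E e^{2\sigma H_s}\preceq e^{2\sigma t-4\sigma\ell(s)}\Ch(s)\,I . \label{eqn:local}
  \end{equation}

  \emph{Far levels.}
  By (\ref{eqn:f}), $R_s=f(H_s)$, and this is zero for small $s$.
  We have $\partial_sH_s=ts^{-2}MP$.
  Since $e^{2\sigma}\geq2$, also $0\leq(f^2)'(x)\leq8(x-t)_+\lesssim e^{2\sigma(x-t)}$.
  By (\ref{eqn:local}),
  \[ \frac d{ds}\E\|R_s\|_F^2=\E\tr\big[(f^2)'(H_s)\,\partial_sH_s\big]\lesssim\Ch(s)\sum_{j:\,\mu_j>s}\frac{t\mu_j}{s^2}. \]
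  Fix $j$ and let $a=\min\{\mu_j,s_0\}$, so that $\mu_j\leq2a$.
  For $s=ya$ with $y\leq1$,
  \[ \frac{\Ch(s)}{\Ch(a)}\leq y^te^{t(1-y)/2}\leq e\,y^{t/2+1}, \]
  where we used $ye^{1-y}\leq1$ and $t\geq2$.
  Hence $\int_0^at\mu_js^{-2}\Ch(s)ds\leq4e\Ch(\mu_j)$, and
  \begin{equation}
    \E\|R_{s_0}\|_F^2\lesssim\sum_j\Ch(\mu_j). \label{eqn:far}
  \end{equation}

  \emph{Near levels.}
  Now $\frac{d(s)}{2t}\leq\sigma\leq\frac{d(s)}t$, so Lemma \ref{lemma:ends} applies.
  Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $M$, with eigenvalues $\mu_1,\dots,\mu_n$.
  Apply Minkowski's inequality to (\ref{eqn:R}), using $\|h(w,M_s)\|\lesssim\sigma^{1/2}e^{\sigma\ell(s)}$, the bound (\ref{eqn:local}), and $\int|w|^{-2}d\omega=\pi/\sigma$.
  This gives
  \begin{equation}
    \E\|R_su_j\|^2\lesssim\Ch(s)\qquad\text{for every }j. \label{eqn:column}
  \end{equation}

  Next we bound $\partial_sR_s$. We differentiate on a fixed contour and afterwards choose that contour to be $\Real w=\sigma(s)$.
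  For real $a\neq a'$,
  \[ \Big|\frac{e^{wa}-e^{wa'}}{a-a'}\Big|\leq|w|\,\frac{e^{\sigma a}+e^{\sigma a'}}2 . \]
  Computing in an eigenbasis of $H_s$, we get $\|\partial_se^{wH_s}\|_F\leq|w|\,\|e^{\sigma H_s}\partial_sH_s\|_F$.
  Here $\partial_sH_s=P(ts^{-2}M-I)$ has norm at most $4$.
  Also $\partial_sh(w,M_s)=\partial_sh(w,s)P$.
  So Lemma \ref{lemma:ends} gives, uniformly in $\omega$,
  \[ \big\|\partial_s\big(h(w,M_s)e^{wH_s}\big)\big\|_F\lesssim\sigma^{3/2}e^{\sigma\ell(s)}\|e^{\sigma H_s}P\|_F . \]
  If $\mu_j<s$, the right-hand factor $h(w,M_s)$ in (\ref{eqn:R}) acts on $u_j$ as the scalar $h(w,\mu_j)$.
  This scalar does not depend on $s$, and its modulus is $\lesssim\sigma^{1/2}e^{\sigma\ell(s)-\delta_j/2}$, where $\delta_j=\sigma(\ell(s)-\ell(\mu_j))$.
  Minkowski's inequality and (\ref{eqn:local}) now give
  \begin{equation}
    \sum_{j:\,\mu_j<s}e^{\delta_j}\E\|\partial_sR_su_j\|^2\lesssim\sigma^2n(s)\Ch(s). \label{eqn:increment}
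  \end{equation}

  \emph{Summing the levels.}
  Put $a_j=\max\{\mu_j,s_0\}$ and write $R_{s_*}u_j=R_{a_j}u_j+\int_{a_j}^{s_*}\partial_sR_su_j\,ds$.
  By (\ref{eqn:far}) and (\ref{eqn:column}), $\sum_j\E\|R_{a_j}u_j\|^2\lesssim\sum_j\Ch(\mu_j)$.
  For the integrals, let $d_j=d(\mu_j)$. Splitting the range at $d_j/2$ shows that
  \[ \int_{a_j}^{s_*}\sigma e^{-\delta_j}ds\leq\int_0^{d_j}\frac xt\,e^{-x(d_j-x)/(4t)}dx\leq10 . \]
  So by Cauchy--Schwarz and (\ref{eqn:increment}),
  \[ \sum_j\E\Big\|\int_{a_j}^{s_*}\partial_sR_su_j\,ds\Big\|^2
     \leq10\sum_j\int_{a_j}^{s_*}\frac{e^{\delta_j}}\sigma\E\|\partial_sR_su_j\|^2ds
     \lesssim\int_{s_0}^{s_*}n(s)\,\sigma\Ch(s)\,ds . \]
  Finally $\sigma\Ch(s)\leq\frac{t-s}s\Ch(s)=\frac d{ds}\Ch(s)$, and (\ref{eqn:layer}) completes the proof.
\end{proof}

\section{Binomial bound} \label{sec:sharp}
In this section the $X_i$ are independent with common mean $\Sigma=M/m$, and we prove Theorem \ref{thm:sharp}.
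The second inequality is the first applied to the balls $I-X_i$, so we consider only the first.

It is trivial if $k\leq0$ or $k>m$.
For $k=m$, use $\E\tr e^{\theta S}\leq\tr\exp\sum_i\log\E e^{\theta X_i}$ \cite[Lemma 3.4]{Tropp12}.
The right side is at most $\tr(I+(e^\theta-1)\Sigma)^m$.
Multiplying by $e^{-\theta m}$ and letting $\theta\to\infty$ gives $\E N_m(S)\leq\sum_jp_j^m$.

Now let $1\leq k\leq m-1$, and use Section \ref{sec:count} with
\[ t=k,\qquad v=\frac{k(m-k)}m,\qquad\eta=\frac{m-1}{20m}. \]
At level $s$, define $\sigma$ and $\gamma$ by
\[ e^{2\sigma}=\frac{k(m-s)}{s(m-k)}=1+\frac{k-s}v\cdot\frac ks,\qquad\gamma=1+\frac sm(e^{2\sigma}-1), \]
so that $e^{2\sigma}/\gamma=k/s$.
At far levels, $e^{2\sigma}\geq\frac32$.
At near levels, $d(s)/v\leq e^{2\sigma}-1\leq2d(s)/v\leq1$, so Lemma \ref{lemma:ends} applies.

Let $q(s)=\Pr[\bino(m,s/m)\geq k]$. Stirling's formula gives $\Pr[\bino(m,k/m)=k]\gtrsim v^{-1/2}$, and so
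\begin{equation}
  q'(s)=\frac ks\Pr[\bino(m,s/m)=k]~\gtrsim~\frac ks\cdot\frac{\gamma^me^{-2k\sigma}}{\sqrt v}. \label{eqn:density}
\end{equation}
The levels with $\sqrt v/4\leq k-s\leq\sqrt v/3$ are near.
There Jensen's inequality gives $\gamma^me^{-2k\sigma}\geq e^{-2\sigma(k-s)}\geq e^{-2/9}$.
Integrating (\ref{eqn:density}) over them yields $q(s_*)\gtrsim1$, so the common setup applies.

\paragraph{The ordered product.}
To gain the factor $v^{-1/2}$ in (\ref{eqn:density}), we replace the exponential of Section \ref{sec:general} by an ordered product, whose values at different frequencies are nearly uncorrelated.
At level $s$, shrink the balls to
\[ X_i^s=(M_sM^{-1})^{1/2}X_i(M_sM^{-1})^{1/2}. \]
These are matrix balls with mean $M_s/m$, and $\partial_sX_i^s=(PX_i^s+X_i^sP)/(2s)$.
Put $\nu(\mu)=(\mu-s_0)_+/(10m)$, so that $(m-1)\nu=2\ell$, and define
\begin{gather*}
  Y_i(w)=I+(e^w-1)X_i^s,\qquad D(w)=e^{-w\nu(M_s)},\qquad U_s=Y_1DY_2D\cdots DY_m .
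\end{gather*}
Let $R_s$ be the integral (\ref{eqn:R}) formed from $M_s$ and $U_s$, and let $Q(s)=\E\|R_s\|_F^2$.
Each factor of $U_s$ is a contraction on the imaginary axis, so Lemma \ref{lemma:count} gives $\E N_k(S)\leq4Q(s_*)$.
As $s\to0$ we have $R_s\to f(0)I=0$.
By (\ref{eqn:layer}) and (\ref{eqn:density}), Theorem \ref{thm:sharp} therefore follows from:

\begin{prop} \label{prop:derivative}
  $\displaystyle|Q'(s)|~\lesssim~n(s)\,\frac ks\cdot\frac{\gamma^me^{-2k\sigma}}{\sqrt v}.$
\end{prop}

Fix $s$, and drop it from $X_i^s$.
Let $w=\sigma+\ii\omega$, $w'=\sigma+\ii\omega'$ and $z=\bar w+w'$.
We write $R_s=\frac1{2\pi}\int r(w)Z(w)d\omega$ with $Z=VU_sV$, and divide the range of integration into \emph{windows}, as follows.
\begin{itemize}
  \item At a near level, $V(w)=h(w,M_s)$ and $r(w)=e^{-kw}w^{-2}$.
        The windows are $[(2l-1)\sigma,(2l+1)\sigma]$ for $l\in\mathbb Z$.
        Put $\alpha_i=\sigma e^{2\sigma\ell(s)}(\gamma e^{-2\sigma\nu(s)})^i$ and $\phi(w)=\sigma^2/|w|^2$.
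  \item At a far level, $D=I$ and $U_s$ is a polynomial in $e^w$.
        By (\ref{eqn:f}) we may take $V=I$ and $r(w)=\sum_{j\geq k}f(j)e^{-jw}$, and integrate over the single window $[-\pi,\pi]$.
        Here $|r(w)|\lesssim e^{-k\sigma}$.
        Put $\alpha_i=\gamma^i$ and $\phi(w)=1$.
\end{itemize}
In both cases, put $\beta_i=(1+iv/m)^{-1/2}$.
For $0\leq i\leq m$, define partial products and their covariance kernels:
\begin{align*}
  L_i&=V(Y_1D)\cdots(Y_iD), & \A_i(w,w')&=\E L_i(w)^*L_i(w'),\\
  \tilde L_i&=(DY_{m-i+1})\cdots(DY_m)V, & \B_i(w,w')&=\E\tilde L_i(w)\tilde L_i(w')^* .
\end{align*}
A kernel is \emph{positive} if all finite block matrices of its values are positive semidefinite. The kernels $\A_i$ and $\B_i$ are positive.
Write $\A\sqsubseteq\B$ if $\B-\A$ is positive.
This order is preserved by averaging, by the maps $\A\mapsto T(w)^*\A\,T(w')$, and by multiplication with a positive scalar kernel, such as $e^{yz}$ for real $y$.

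\begin{lemma} \label{lemma:kernel}
  We have $\|\A_i(w,w)\|\lesssim\alpha_i\phi(w)$.
  For each window $W$, the integral operator with kernel $\A_i$ on $L^2(W;\mathbb C^n)$ has norm $\lesssim\alpha_i\beta_i$.
  The same bounds hold for $\B_i$.
\end{lemma}
\begin{proof}
  Reversing the order of the balls and conjugating $w,w'$ turns $\A_i$ into $\B_i$, so we treat $\A_i$.
  Define the positive scalar kernels
  \[ g_\mu(z)=\Big(1-\frac\mu m+\frac\mu me^z\Big)e^{-z\nu(\mu)} . \]
  Since $Y_i(w)^*Y_i(w')=I+(e^z-1)X_i-\overline{(e^w-1)}(e^{w'}-1)(X_i-X_i^2)$, we have
  \begin{equation}
    D(w)^*\E[Y_i(w)^*Y_i(w')]D(w')\sqsubseteq g_{M_s}(z). \label{eqn:step}
  \end{equation}
  We claim that there is a positive scalar kernel $\kappa(z)$ such that
  \begin{equation}
    \kappa g_\mu\sqsubseteq\kappa g_s\ \text{ for }\mu\leq s,\qquad\text{and}\qquad
    \kappa\A_0\sqsubseteq C\alpha_0\,\kappa\,e^{(z-2\sigma)\ell(s)}I . \label{eqn:kappa}
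  \end{equation}
  At a far level, take $\kappa=\sum_{l\geq0}e^{-lz}$. Then $\kappa(g_s-g_\mu)=\frac{s-\mu}me^z$ and $\A_0=I$, so (\ref{eqn:kappa}) holds.

  At a near level, let $\chi(y)=\min\{e^{\sigma y},e^{3\sigma y}\}$, so that $\sigma\chi\leq\chi'\leq3\sigma\chi$ almost everywhere.
  Take its two-sided Laplace transform
  \[ \kappa(z)=\int_{\mathbb R}\chi(y)e^{-zy}dy=\frac{2\sigma}{\sigma^2+(\omega'-\omega)^2}. \]
  Transforms of nonnegative functions are positive kernels, so it suffices to compare functions of $y$.
  The kernel $\kappa g_\mu$ is the transform of $(1-\frac\mu m)\chi(x)+\frac\mu m\chi(x+1)$, where $x=y-\nu(\mu)$.
  The derivative of this function in $\mu$ is at least
  \[ \frac1m\Big(\chi(x+1)-\chi(x)-\frac{3\sigma}{10}\chi(x+1)\Big)\geq\frac{\sigma\chi(x)}m\Big(1-\frac3{10}e^{3\sigma}\Big)\geq0, \]
  because $e^{2\sigma}\leq2$. This is the first part of (\ref{eqn:kappa}).
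  For the second, Cauchy--Schwarz gives
  \[ \overline{h(w,\mu)}h(w',\mu)\sqsubseteq\Delta(\mu)^{-1}\int_0^1e^{z(\ell(\mu)+u\Delta(\mu))}du . \]
  The product of $\kappa$ and the right side is the transform of a function which, by Lemma \ref{lemma:ends}, is at most
  \[ \Delta(\mu)^{-1}\chi\big(y+\ell(\mu)+\Delta(\mu)\big)\lesssim\sigma(1+\delta)e^{-\delta}\chi(y+\ell(s))\leq\sigma\chi(y+\ell(s)). \]
  This proves (\ref{eqn:kappa}).

  By independence, $\A_i=D(w)^*\E[Y_i(w)^*\A_{i-1}Y_i(w')]D(w')$.
  Induction with (\ref{eqn:step}) and (\ref{eqn:kappa}) gives, with the same constant for all $i$,
  \begin{equation}
    \kappa\A_i\sqsubseteq C\alpha_0\,\kappa\,e^{(z-2\sigma)\ell(s)}g_s(z)^iI . \label{eqn:dominate}
  \end{equation}
  We can also run this induction at the single point $w=w'$.
  It starts from $\|\A_0(w,w)\|\lesssim\alpha_0\phi(w)$, which is Lemma \ref{lemma:ends} at near levels.
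  As $\alpha_i=\alpha_0g_s(2\sigma)^i$, this proves the first assertion.

  For the second, let $\theta=\omega'-\omega$. Then
  \[ \frac{|g_s(z)|}{g_s(2\sigma)}=\Big|1-\frac km+\frac kme^{\ii\theta}\Big|\leq e^{-\frac vm(1-\cos\theta)},
     \qquad\int_{-2\pi}^{2\pi}e^{-\frac{iv}m(1-\cos\theta)}d\theta\lesssim\beta_i . \]
  Every window has length at most $2\pi$.
  By Schur's test, the right side of (\ref{eqn:dominate}) has norm $\lesssim\alpha_i\beta_i\sup|\kappa|$ on $L^2(W;\mathbb C^n)$.
  It remains to remove $\kappa$ from the left side.

  At a far level, $1\sqsubseteq\kappa$ and $|\kappa|\leq3$, so we are done.
  At a near level, let $\omega_0$ be the centre of $W$, and put $\psi(\omega)=\kappa(2\sigma+\ii(\omega-\omega_0))/\sqrt{\kappa(2\sigma)}$.
  Cauchy--Schwarz for the positive kernel $\kappa$ gives $\psi(\omega)\psi(\omega')\sqsubseteq\kappa$, and hence $\psi(\omega)\A_i\psi(\omega')\sqsubseteq\kappa\A_i$.
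  On $W$ we have $\psi^2\geq\frac1{2\sigma}=\frac14\sup|\kappa|$, which gives the assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:derivative}]
  We first record a consequence of Lemma \ref{lemma:kernel}.
  A positive kernel factors as $\A(w,w')=\Gamma(w)^*\Gamma(w')$, with $\Gamma(w)$ mapping $\mathbb C^n$ into a Hilbert space.
  If the kernel has norm $a$ on $W$, then $\int_W\|\Gamma(w)^*x\|^2d\omega\leq a\|x\|^2$ for all $x$.
  Taking $x$ to be the columns of $\Gamma(w')P$ shows that
  \[ \int_W\|\A_i(w,w')P\|_F^2\,d\omega\lesssim n(s)\alpha_i^2\beta_i\phi(w'). \]
  The same holds for $\B_j$, and so
  \begin{equation}
    \int_W\|\A_i(w,w')P\|_F\,\|\B_j(w,w')P\|_F\,d\omega\lesssim n(s)\,\alpha_i\alpha_j\sqrt{\beta_i\beta_j}\;\phi(w'). \label{eqn:bessel}
  \end{equation}
  The maps $\F_l(T)=\frac ms\E[X_lTX_l]$ are completely positive with $\F_l(I)\preceq I$.
  They preserve positivity and both bounds of Lemma \ref{lemma:kernel}, so (\ref{eqn:bessel}) also holds after applying $\F_l$ to either kernel.
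  Moreover, $\beta_i\leq\beta_{i-1}\leq(iv/m)^{-1/2}$ for $i\geq1$, and so
  \begin{equation}
    \frac1m\sum_{i=1}^m\sqrt{\beta_{i-1}\beta_{m-i}}\lesssim v^{-1/2}. \label{eqn:betas}
  \end{equation}

  Differentiating on a fixed contour,
  \[ Q'(s)=\frac1{2\pi^2}\Real\iint\overline{r(w)}\,r(w')\,\E\tr\big[Z(w)^*\partial_sZ(w')\big]\,d\omega\,d\omega' . \]
  This is justified because $\partial_sZ$ is bounded on the contour, locally uniformly in $s$; at near levels the factors $V$ are $O(1/|w|)$.
  We expand $\partial_sZ$ by the product rule.
  All kernels below are evaluated at $(w,w')$.

  \emph{Terms from the balls.}
  Write $Z=L_{i-1}Y_i\tilde L_{m-i}$, and abbreviate $\A=\A_{i-1}$, $\B=\B_{m-i}$, $b=e^w-1$ and $b'=e^{w'}-1$.
  By independence and $P\E X_i=\frac smP$, differentiating $Y_i$ contributes
  \[ \frac{b'}{2s}\E\tr\big[(I+\bar bX_i)\A(PX_i+X_iP)\B^*\big]
     =\frac{b'}m\tr[\A P\B^*]+\frac{\bar bb'}{2m}\Big(\tr[\A P\F_i(\B)^*]+\tr[\F_i(\A)P\B^*]\Big). \]
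  Since $|\tr[\A P\B^*]|\leq\|\A P\|_F\|\B P\|_F$, each trace is controlled by (\ref{eqn:bessel}).

  At a far level these are the only terms, and $|b|,|b'|\leq2e^\sigma$.
  By (\ref{eqn:bessel}) and (\ref{eqn:betas}),
  \[ |Q'(s)|\lesssim n(s)\,e^{-2k\sigma}e^{2\sigma}\gamma^{m-1}v^{-1/2}. \]
  As $e^{2\sigma}/\gamma=k/s$, this is the claim.

  From now on $s$ is near. Then $|b|\lesssim1$ and $|b'|\lesssim|w'|$.
  Since $(m-1)\nu=2\ell$, we have $\alpha_i\alpha_j\leq\sigma^2\gamma^m$ whenever $i+j\in\{m-1,m\}$.
  Also
  \[ \sum_W\sup_{\omega\in W}|r(w)|\lesssim\frac{e^{-k\sigma}}{\sigma^2},\qquad\int_{\mathbb R}|r(w')|\,|w'|\,\phi(w')\,d\omega'\lesssim e^{-k\sigma}. \]
  We apply (\ref{eqn:bessel}) in each window, integrate over $\omega'$, and sum over $i$ by (\ref{eqn:betas}).
  The balls then contribute
  \begin{equation}
    \lesssim n(s)\,\gamma^me^{-2k\sigma}v^{-1/2}. \label{eqn:target}
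  \end{equation}

  \emph{Terms from the factors $D$.}
  For $1\leq i<m$, write $Z=L_iD^{-1}\tilde L_{m-i}$.
  Since $\partial_sD(w')=-\frac{w'}{10m}PD(w')$, differentiating the $i$th factor $D$ of $U_s$ contributes
  \[ -\frac{w'e^{w'\nu(s)}}{10m}\tr\big[(D(w)^*)^{-1}\A_iP\B_{m-i}^*\big]. \]
  Here $\|D^{-1}\|\leq e^{\sigma\nu(s)}\lesssim1$. So the same computation bounds the total by (\ref{eqn:target}).

  \emph{Terms from the ends.}
  Write $Z=L_mD^{-1}V$. Differentiating the right-hand factor $V$ contributes
  \[ \overline{h(w,s)}\;\partial_sh(w',s)\;e^{z\nu(s)}\tr[P\A_m]. \]
  The scalar kernel $\tr[P\A_m]$ is positive and has norm $\lesssim n(s)\alpha_m\beta_m$ on each window.
  By Cauchy--Schwarz, the same bound holds for it as a bilinear form between any two windows.
  Lemma \ref{lemma:ends} and $\sum_W\|w^{-2}\|_{L^2(W)}\lesssim\sigma^{-3/2}$ then bound the double integral by a constant times
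  \[ n(s)\alpha_m\beta_m\cdot e^{-2k\sigma}\cdot\sigma^2e^{2\sigma\ell(s)}\cdot\sigma^{-3}=n(s)\,\beta_me^{-2k\sigma}\,\frac{\alpha_0\alpha_m}{\sigma^2}. \]
  This is again within (\ref{eqn:target}). The left-hand factor $V$ is handled in the same way, using $\B_m$.
  Since $k/s\geq1$, the proposition follows.
\end{proof}

\section{Proofs of Corollaries} \label{sec:cor-proofs}

\begin{proof}[Proof of Corollary \ref{cor:rho}]
  We have $\Ch(\mu)\leq(e\mu/t)^t$ for all $\mu$, so the tail bound follows from Theorem \ref{thm:general} and Markov's inequality.
  As $\|M\|_t$ is nonincreasing in $t$, we have $\rho_t\leq t^*/t$ for $t\geq t^*$.
  Hence $\Pr[\lmax(S)\geq t+1]\leq Ce^{-t}$ for $t\geq e^2t^*$. Now integrate over $t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tree}]
  Work on the orthogonal complement of the constant vectors, where $L$ is invertible.
  By the transfer current theorem \cite{BP,Lyons}, the edges of $T$ form a determinantal process with a projection kernel, and $\Pr[e\in T]=\tr(L^{-1}L_e)$.
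  So the matrices $A_e=L^{-1/2}L_eL^{-1/2}/\Pr[e\in T]$ are rank-one projections.
  Their sum over $T$ is $L^{-1/2}L_TL^{-1/2}$, which has mean $I$.
  Apply the second statement of Theorem \ref{thm:general}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bins}]
  Let $q_j=\Pr[\bino(m,p_j)\geq k]$.
  Bin loads are negatively associated \cite{DR}, so
  \[ \Pr[B_m\geq k]\geq1-\prod_j(1-q_j)\geq(1-e^{-1})\min\Big\{1,\sum_jq_j\Big\}. \]
  Combine this with Theorem \ref{thm:sharp}, Markov's inequality and (\ref{eqn:SW}).
  The argument for the smallest eigenvalue is the same.

  Deleting a ball lowers $B_m$ by at most one, and at most $B_m$ balls have this effect.
  So the Efron--Stein inequality gives $\operatorname{Var}B_m\leq\E B_m$.
  With $a=\lceil\E B_m\rceil$,
  \[ \E\lmax(S)\leq a+1+\sum_{k>a}\Pr[\lmax(S)\geq k]\leq a+1+C\E(B_m-a)_+\leq\E B_m+2+C\sqrt{\E B_m}. \]
  The term $2$ can be absorbed because $\E B_m\geq1$.
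\end{proof}

\section{Generalizations} \label{sec:gen}
We close with two extensions, which hold with the same constants.

\paragraph{(1) Total load of several directions.}
Suppose every ball has trace at most one, and fix $1\leq r\leq n$.
For $J\subseteq\{1,\dots,n\}$ let $\mu_J=\sum_{j\in J}\mu_j$.
Order the eigenvalues of $S$ decreasingly.
In the setting of Theorem \ref{thm:general}, for $t\geq2$,
\[ \Pr[\lambda_1(S)+\dots+\lambda_r(S)\geq t+1]\leq C\sum_{|J|=r}\Ch(\mu_J). \]
In the setting of Theorem \ref{thm:sharp}, for integers $k$,
\[ \Pr[\lambda_1(S)+\dots+\lambda_r(S)\geq k]\leq C\sum_{|J|=r}\Pr[\bino(m,\mu_J/m)\geq k]. \]
\begin{proof}
  Let a matrix $X$ act on the exterior power $\Lambda^r\mathbb C^n$ as the sum of its actions on the $r$ factors.
  This action is linear in $X$, and its eigenvalues are the sums of $r$ eigenvalues of $X$.
  It therefore takes balls of trace at most one to matrix balls.
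  Apply the theorems on $\Lambda^r\mathbb C^n$.
\end{proof}

\paragraph{(2) Sampling without replacement.}
Theorem \ref{thm:sharp} also holds when $X_1,\dots,X_m$ are drawn uniformly without replacement from a finite list of matrix balls with average $\Sigma$.
\begin{proof}
  After the deterministic compression of Section \ref{sec:count}, the proof bounds the expectation of a convex function of $S$ that majorizes $N_k(S)$.
  This function is $\Psi$ when $k<m$, and $\tr e^{\theta(S-mI)}$ when $k=m$.
  A convex function of the sum has no larger expectation under sampling without replacement than under sampling with replacement; see \cite[Theorem 4]{Hoeffding} and, for matrices, \cite{GN}.
\end{proof}

\end{document}
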